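# The Bit Complexity of Decentralized Group Distributionally Robust Optimization with Many Workers in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $m$ workers must exchange to minimize the maximum of their convex Lipschitz risks in dimension $d$ to accuracy $\varepsilon$. The guarantees of Bai et al. (2026a) use $\tilde O(d\varepsilon^{-2})$ numbers per worker at best, with or without compression. Ball acceleration yields $\tilde O(d\varepsilon^{-2/3})$ bits per worker on large networks of small diameter. We consider protocols in which each worker accesses its risk through $\mathrm{poly}(\varepsilon^{-1}\log m)$ stochastic first-order queries. We assume that $m$ exceeds a polynomial in $1/\varepsilon$ and that $d$ exceeds a sufficiently large polynomial in $\varepsilon^{-1}\log m$. In this regime, we prove that the average worker must receive $\Omega(d\varepsilon^{-2/5})$ bits, on every network, with or without a server, and under any encoding. We then construct a protocol with shared randomness that uses $O(Hd\varepsilon^{-2/5}\log^4(1/\varepsilon))$ bits per worker on average on a network of diameter $H$. The exponent $2/5$ is therefore optimal on networks of polylogarithmic diameter. On these networks, minimizing the average risk takes only $O(d\log(1/\varepsilon))$ bits per worker.

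## 1 Introduction

In decentralized learning, $m$ workers train a common model by exchanging messages over a network. When their data distributions differ, a model with small average risk may serve some of them poorly. Group distributionally robust optimization (GDRO) (Sagawa et al., 2020) addresses this by solving
$$
\min_{w\in\mathcal W}\ \max_{i\in[m]}R_i(w),\qquad R_i(w)=\mathbb E_{z\sim\mathcal P_i}[\ell(w;z)],\tag{1}
$$
where $\mathcal W\subset\mathbb R^d$ and $\mathcal P_i$ is the distribution of worker $i$.

Bai et al. (2026a) solve the convex case of (1) over networks, with a guarantee for each worker's own model. The obstacle they identify is that a model's risk on $\mathcal P_j$ can be measured only by worker $j$, who does not hold that model. Their methods take $O(\varepsilon^{-2}\log m)$ updates, with several gossip rounds per update. Their compressed variant shortens each message but needs proportionally more rounds. Both variants thus use $\tilde O(d\varepsilon^{-2})$ numbers per worker even on a bounded-degree expander. By contrast, downloading the final model takes $O(d\log(1/\varepsilon))$ bits. This raises the question of how much a worker really has to be told about other workers' models.

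In this paper, we answer the question for many workers in high dimension, when each worker makes a dimension-independent number of oracle queries. A natural guess is $\varepsilon^{-2/3}$ model downloads per worker, because minimizing a maximum requires $\Omega(m\varepsilon^{-2/3})$ oracle queries (Carmon et al., 2021). However, a worker need not receive a query point in full. It can receive a very noisy copy for $o(d)$ bits and process that copy with its own oracle. We show that this saves a polynomial factor, and we determine the factor up to logarithms on networks of small diameter.

Our contributions are as follows.

- We prove that if each worker makes at most $T$ queries, $m\ge\varepsilon^{-2/5}$ and $d\gtrsim(T/\varepsilon)^2\log m$, then the workers must receive $\Omega(md\varepsilon^{-2/5})$ bits in total. The bound holds for randomized protocols on every network, with or without a server.
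- We construct a protocol that sends $O(Hmd\varepsilon^{-2/5}\log^4(1/\varepsilon))$ bits on a known network of diameter $H$. It uses shared randomness and $\mathrm{poly}(\varepsilon^{-1}\log m)$ queries per worker. It requires $m\ge\mathrm{poly}(1/\varepsilon)$ and $d\ge\mathrm{poly}(\varepsilon^{-1}\log m)$.
- Where both results apply, they match up to logarithmic factors on networks of polylogarithmic diameter. They also separate GDRO polynomially from average-risk minimization.

## 2 Related Work

**Minimizing the maximum risk.** Lan and Zhang (2022) determine the number of communication rounds for risk-averse optimization on a star, with real-valued messages. Carmon et al. (2021) minimize a maximum with $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-8/3})$ queries by ball acceleration. Sending each query and answer as a quantized vector gives $\tilde O(d\varepsilon^{-2/3})$ bits per worker on a large star, which is the best previous bound we know in our regime. Their lower bound assigns the links of a chain to random functions, and we reuse this idea. Bai et al. (2026b) study compression for the nonconvex problem.

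**Communication lower bounds.** One line of work fixes a worst-case compressor from a given class (He et al., 2023; Yang et al., 2026), and so does not constrain other encodings. Another counts bits for arbitrary protocols (Tsitsiklis and Luo, 1987; Vempala et al., 2020; Alistarh and Korhonen, 2021; Ghadiri et al., 2024). In the latter bounds, the coefficient of $md$ is at most logarithmic in the precision. Ours is polynomial, but it needs a limit on local queries, which those bounds do not.

**Techniques.** Our hard instance hides directions behind a round body, in the spirit of the wall function of Bubeck et al. (2019). We charge $\Omega(d)$ bits for each independent query near a hidden subspace, as Marsden et al. (2022) do for memory. Conditioning on adaptive matrix–vector products follows Simchowitz et al. (2018).

Our protocol uses channel simulation (Harsha et al., 2010; Li and El Gamal, 2018), tree aggregation (Dwork et al., 2010), stored linearizations (Mairal, 2015) and constraint sampling (Clarkson, 1995). Hegazy et al. (2023) use Gaussian compression error for randomized smoothing. Direct smoothing tolerates noise of norm $O(\varepsilon)$. We tolerate norm $\varepsilon^{3/5}$ by placing the noise inside a double envelope of the kind introduced by Lasry and Lions (1986).

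## 3 Preliminaries

Norms are Euclidean, and $c,C$ denote positive absolute constants. We write $\Pi_{\mathcal K}$ for projection onto a closed convex set and $P_A$ for projection onto a subspace. The Bregman divergence of $f$ is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The error of a model is $\mathrm{err}(w)=\max_iR_i(w)-\mathrm{OPT}$, where $\mathrm{OPT}$ is the value of (1). We use the assumptions of Bai et al. (2026a), with the constants normalized.

**Assumption 1.** The domain $\mathcal W$ is compact and convex, contains $0$, and has diameter at most $1$.

**Assumption 2.** Each $R_i$ is convex, and $\mathbb E_{z\sim\mathcal P_i}[\nabla\ell(w;z)]=\nabla R_i(w)$. Moreover, $0\le\ell\le1$ and $\|\nabla\ell\|\le1$ on $\mathcal W$.

**Communication network.** The workers form a known connected graph of diameter $H$. There may also be a server, which is linked to all workers and has no data.

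**Protocols.** All parties share a source of randomness, and local computation is free. A worker may take four kinds of action:

- query a point $w\in\mathcal W$ and obtain $(\ell(w;z),\nabla\ell(w;z))$ for a fresh $z\sim\mathcal P_i$;
- send a bit along a link;
- wait for the next bit on a link that it names;
- output a point of $\mathcal W$.

Its next action is an arbitrary measurable function of the shared randomness, its oracle answers, and the bits it has read. In particular, silence carries no information. A *$T$-query protocol* makes at most $T$ queries at each worker. The methods of Bai et al. (2026a), with any finite encoding of their messages, are of this form with $T=O(\varepsilon^{-2}\log m)$.

## 4 Lower Bound

### 4.1 Hard Instance

The instance has $K$ links, each with one randomly placed *gate* worker. The gates must be found in order, and finding one requires testing a constant fraction of the workers. We arrange that each test costs $\Omega(d)$ bits.

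Let $\mathcal W$ be the ball of radius $1/2$ about the origin, and set
$$
r=\Big\lfloor\frac d{8K}\Big\rfloor,\quad \tau=\frac1{2\sqrt K},\quad \beta=\frac1{\sqrt{8K}},\quad \lambda=\frac{10^{-3}}K,\quad \bar\lambda=\sqrt{1-\lambda^2},\quad \gamma=\lambda\tau .
$$
Draw a uniformly random matrix $U=[U_1,\dots,U_K]$ with orthonormal columns and blocks $U_k\in\mathbb R^{d\times r}$. Independently for each worker, draw $V_i=[V_{i1},\dots,V_{iK}]$ in the same way within the orthogonal complement of $U$. Independently, draw uniform unit vectors $u_1,\dots,u_K\in\mathbb R^r$ and uniformly random distinct gates $i_1,\dots,i_{K-1}\in\{2,\dots,m\}$. Define
$$
B_{ik}=\lambda U_k^\top+\bar\lambda V_{ik}^\top,\qquad \mathcal S_0=\{y\in\mathbb R^r:\|y\|\le\beta\gamma\},\qquad \mathcal S_k=\mathrm{conv}(\mathcal S_0\cup\{\gamma u_k\}).
$$
The matrix $B_i$ obtained by stacking $B_{i1},\dots,B_{iK}$ has orthonormal rows.

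Worker $1$ holds the set $\mathcal K_1=\{w\in\mathrm{span}\,U:\langle U_1u_1,w\rangle\ge\tau\}$. For $i\ge2$, the set $\mathcal K_i\subset\mathbb R^d$ is defined by the constraints $B_{ik}w\in\mathcal S_k$ for all $k\in[K]$. If $i=i_k$, we add the gate constraint
$$
\langle u_k,B_{ik}w\rangle-\lambda\langle U_{k+1}u_{k+1},w\rangle\le 2\beta^2\gamma=\frac{\gamma}{4K}.\tag{2}
$$
We call a worker $i\ge2$ *ordinary* if it is not a gate. The oracles are noiseless, with
$$
R_i(w)=\sqrt{\mathrm{dist}(w,\mathcal K_i)^2+\varepsilon^2}-\varepsilon .
$$
The point $\tau\sum_kU_ku_k\in\mathcal W$ lies in every $\mathcal K_i$. Hence $\mathrm{OPT}=0$ and Assumptions 1–2 hold. The answer to a query $x$ is determined by $x$ and $\Pi_{\mathcal K_i}(x)$.

### 4.2 Guarantee

A query $x$ of worker $i$ *hits link $k$* if
$$
|\langle u_k,B_{ik}x\rangle|>\beta\|B_{ik}x\|.\tag{3}
$$
If $x$ does not hit link $k$, then $y=B_{ik}x$ has the same projection onto $\mathcal S_k$ as onto $\mathcal S_0$. Indeed, for $y\notin\mathcal S_0$, the halfspace $\{y':\langle y,y'\rangle\le\beta\gamma\|y\|\}$ contains $\mathcal S_k$. We will show that a gate answers like an ordinary worker until it hits its link.

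A hit is expensive. The map $B_{ik}$ shrinks the useful direction $U_ku_k$ by the factor $\lambda$, but shrinks a generic vector only by about $\sqrt{r/d}$. Since $\lambda\ll\beta\sqrt{r/d}$, a hit requires a new direction that is almost free of generic noise. Each such direction costs $\Omega(d)$ bits. The whole chain must be traversed when $\varepsilon\ll\gamma/K\asymp K^{-5/2}$, which gives the exponent.

**Theorem 1.** *Let $\varepsilon\le c$, $T\ge1$, $m\ge\varepsilon^{-2/5}$ and $d\ge C(T/\varepsilon)^2\log m$, and let $\mathcal W$ be the ball of radius $1/2$. Consider a $T$-query protocol on any network, with or without a server. Suppose that worker $1$ outputs $w$ with $\mathbb E[\mathrm{err}(w)]\le\varepsilon$ on every instance satisfying Assumption 2. Then, on some noiseless instance, the expected total number of bits read by the workers is at least*
$$
c\,m\,d\,\varepsilon^{-2/5}.
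$$

**Remark.** Only one worker is required to output a model, and messages sent to the server are not charged. The bound therefore covers both the semi-decentralized and the fully decentralized architectures of Bai et al. (2026a), whatever the server's bandwidth.

## 5 A Matching Protocol

A binary search on the optimal value reduces (1) to finding a point near all the sets $\mathcal K_i=\{w\in\mathcal W:R_i(w)\le v\}$. Worker $1$ acts as coordinator. We set
$$
\theta=\varepsilon^{2/5},\qquad\sigma=\varepsilon^{3/5},\qquad\text{so that}\qquad \frac1\theta=\frac{\theta^2}{\sigma^2}=\frac{\theta\sigma^2}{\varepsilon^2}=\varepsilon^{-2/5}.\tag{4}
$$

### 5.1 Certificates from Noisy Models

We want a worker to verify that a point is $O(\varepsilon)$-close to its set while seeing that point only through noise of norm $\sigma\gg\varepsilon$. Let $\xi\sim N(0,I/d)$ and define
$$
\varphi_i(y)=\tfrac12\mathbb E\big[\mathrm{dist}(y+\sigma\xi,\mathcal K_i)^2\big],\qquad \psi_i(x)=\max_b\Big\{\varphi_i(x+b)-\tfrac{1+\varepsilon}2\|b\|^2\Big\}.
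$$
Let $b_i(x)$ be the maximizer. For a *reference point* $x'$ known to the worker, put
$$
e_i(x,x')=D_{\varphi_i}\big(x+b_i(x'),\,x'+b_i(x')\big).
$$
In high dimension, one noisy copy $x+\sigma\xi$ suffices to estimate $e_i(x,x')$ accurately.

**Lemma 1.** *Let $\mathcal K_i\subset\mathcal W$ be nonempty, closed and convex. Then $\psi_i$ is convex, differentiable and nonnegative, and $b_i$ is $(1/\varepsilon)$-Lipschitz. Moreover, for small $\varepsilon$:*

1. *$\psi_i\le\sigma^2/2$ on $\mathcal K_i$, and $\|\nabla\psi_i\|\le2/\varepsilon$ on $\mathcal W$;*
2. *$\mathrm{dist}(x,\mathcal K_i)\le\mathrm{dist}(x',\mathcal K_i)+\varepsilon+\sqrt{2e_i(x,x')}$;*
3. *$e_i(x,x')\le D_{\psi_i}(x,x')$.*

By part 2, a small value of $e_i$ is a certificate. A large value makes the worker download a new reference point. Parts 1 and 3 let us charge such downloads to a potential of small range.

To supply noisy copies cheaply, we need iterates that move little at every time scale. Let $2^{\kappa(t)}$ be the largest power of two dividing $t$. Starting from $w_0=0$, the coordinator responds to a step vector $g_t$ by computing
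$$
w_t=\arg\min_{w\in\mathcal W}\Big\{\langle g_t,w\rangle+\tfrac12\sum_{l=0}^{\kappa(t)}\|w-w_{t-2^l}\|^2\Big\}.\tag{5}
$$

**Lemma 2.** *Run (5) for fewer than $2^L$ steps, and let $\mathcal V=\sum_t\sum_{l\le\kappa(t)}\|w_t-w_{t-2^l}\|^2$. Then, for every $w^*\in\mathcal W$,*
$$
\sum_t\big(\langle g_t,w_{t-1}-w^*\rangle-\|g_t\|^2\big)+\tfrac14\mathcal V\le\tfrac L2 .
$$

After step $t$, the coordinator sends each worker the increment $w_t-w_{t-2^{\kappa(t)}}$ plus independent noise $N(0,\frac{\sigma^2}{\theta^2Ld}I)$, using channel simulation (Lemma 4). Each $w_t$ is a sum of at most $L$ such increments. By summing them and adding noise of its own, a worker obtains $w_t+(\sigma/\theta)\xi$ with $\xi\sim N(0,I/d)$.

### 5.2 Protocol Design

Set
$$
n=\lceil2/\theta\rceil,\quad S=\lceil\log_2(1/\varepsilon)\rceil,\quad M=\lceil\varepsilon^{-6}\rceil,\quad h=\lfloor\varepsilon^7m\rfloor,\quad L=8S,\quad N=2^L-1 .
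$$
The protocol has phases $s=0,\dots,S$. Phase $s$ produces $n$ *anchors* $a_{s,1},\dots,a_{s,n}$, which are sent to everyone. In phase $s\ge1$, workers test an iterate $w$ through the points
$$
x_j(w)=(1-\theta)a_{s-1,j}+\theta w,\qquad j\in[n],
$$
which they know up to noise $\sigma\xi$. Worker $i$ stores reference points $x'_{i1},\dots,x'_{in}$. These define a test value and an affine function,
$$
E_i(w)=\frac1n\sum_je_i(x_j(w),x'_{ij}),\qquad \Lambda_i(w)=\frac1n\sum_j\Big[\psi_i(x'_{ij})+\langle\nabla\psi_i(x'_{ij}),x_j(w)-x'_{ij}\rangle\Big].
$$
Workers make three kinds of decision. Either answer is allowed between the two thresholds.

| Decision | Required if | Forbidden if |
|---|---|---|
| raise an *alarm* at $w$ | $E_i(w)>2\varepsilon^2$ | $E_i(w)\le\varepsilon^2$ |
| *object* to $w$ | $\mathrm{dist}(w,\mathcal K_i)>2\varepsilon$ | $\mathrm{dist}(w,\mathcal K_i)\le\varepsilon$ |
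| *reject* an anchor $a$ | $\mathrm{dist}(a,\mathcal K_i)>3\varepsilon$ | $\mathrm{dist}(a,\mathcal K_i)\le2\varepsilon$ |

A worker that has rejected an anchor is *watched*, and it receives every later iterate in full.

**Algorithm 1** (feasibility at level $v$; abort after $N$ steps).

For each phase $s=0,\dots,S$, first set $x'_{ij}=a_{s-1,j}$ for all $i,j$ if $s\ge1$. Then run $n$ epochs. An epoch repeats the following step, at the current iterate $w$, until $M$ points have been recorded.

1. If $s\ge1$, each unwatched worker reports whether it raises an alarm. Let $\mathcal B$ be the first $h$ alarmed workers, or all of them if there are fewer. In phase $0$, let $\mathcal B=\emptyset$.
2. Send $w$ to $\mathcal B$, to the watched workers, and to $N^3$ independently and uniformly sampled workers. Each reports whether it objects.
3. Choose the step vector by the first rule that applies.
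   - **Cut.** If some worker $i$ objects, set $g=\frac\varepsilon2\cdot\frac{w-\Pi_{\mathcal K_i}(w)}{\|w-\Pi_{\mathcal K_i}(w)\|}$.
   - **Refresh.** If $|\mathcal B|=h$, each $i\in\mathcal B$ resets $x'_{ij}=x_j(w)$ for all $j$. Set $g=\frac1{m\theta\sigma^2}\sum_{i\in\mathcal B}\nabla(\Lambda_i^{\rm new}-\Lambda_i^{\rm old})$.
   - **Center.** Otherwise record $w$, send it to a fresh uniformly random worker $I$, and set $g=\nabla\psi_I(w)/(nM\sigma^2)$.
4. Apply (5) and send the noisy increments.

At the end of epoch $j$, choose $a_{s,j}$ uniformly among its $M$ recorded points and send it to all workers. Those that reject it become watched. Finally, return
$$
\bar w=\frac{1}{n(2^{S+1}-1)}\sum_{s=0}^S2^s\sum_{j=1}^na_{s,j}.
$$

Up to logarithms and in units of $md$ bits, the anchors cost $1/\theta$, the noisy increments cost $\theta^2/\sigma^2$, and the refreshes cost $\theta\sigma^2/\varepsilon^2$. The choice (4) balances these three terms.

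**Theorem 2.** *Under Assumptions 1–2, let $\varepsilon\le c$, $m\ge\varepsilon^{-C}$ and $d\ge(\varepsilon^{-1}\log m)^C$. On every connected network of diameter $H$, there is a $T$-query protocol without a server, with $T\le(\varepsilon^{-1}\log m)^C$, in which all workers output a common $w$ with $\mathbb E[\mathrm{err}(w)]\le\varepsilon$. The total number of bits sent is at most*
$$
C\,H\,m\,d\,\varepsilon^{-2/5}\log^4(1/\varepsilon).
$$

If the network has a symmetric gossip matrix $P$ with spectral gap $\rho$, then $(P^t)_{ij}\ge1/m-(1-\rho)^t$, so $H=O(\rho^{-1}\log m)$. The two theorems give the following.

**Corollary 1.** *Let $T=\lceil(\varepsilon^{-1}\log m)^C\rceil$, and let $\varepsilon,m,d$ satisfy the conditions of both theorems. If $H$ or $1/\rho$ is polylogarithmic in $m$, then the optimal worst-case cost of a $T$-query protocol is $\tilde\Theta(md\varepsilon^{-2/5})$ bits.*

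## 6 Discussion of Theoretical Guarantees

First, Corollary 1 shows how far the communication of Bai et al. (2026a) can be reduced in this regime. The factor $\varepsilon^{-2}$ can be lowered to $\varepsilon^{-2/5}$ up to logarithms, and no compressor or consensus routine can lower it further. This is consistent with the query lower bound of Carmon et al. (2021), because our workers query many more points than they download.

Second, the polynomial factor comes from the maximum in (1). For the average risk, the coordinator can run stochastic gradient descent on $O(\varepsilon^{-2})$ randomly chosen workers and then broadcast the result. This takes $O((m+H\varepsilon^{-2})\,d\log(1/\varepsilon))$ bits.

Third, the results have limits. Theorem 2 establishes the exponent but is not a practical method. Its polynomial thresholds are large, it uses more samples and updates than gossip methods, and it concentrates traffic at the coordinator. The factor $H$ leaves a gap on rings and grids. Theorem 1 does not cover workers that know their risk functions completely.

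## 7 Conclusion

For many workers in high dimension, each making a dimension-independent polynomial number of queries, convex GDRO costs $\tilde\Theta(d\varepsilon^{-2/5})$ bits per worker on networks of polylogarithmic diameter. The lower bound holds on every network. It remains open whether this cost can be attained with $\tilde O(\varepsilon^{-2})$ samples per worker, and what the exponent is on networks of large diameter.

## A Analysis

### A.1 Useful Lemmas

**Lemma 3** (Vershynin, 2018, Chapter 5). *If $f$ is uniform on the unit sphere of $\mathbb R^q$ and $A$ has operator norm at most $1$, then*
$$
\Pr\Big[\big|\|Af\|-\|A\|_F/\sqrt q\big|>s\Big]\le2e^{-cqs^2}.
$$
*If $\xi\sim N(0,I/d)$ and $F$ is $1$-Lipschitz, then $\Pr[|F(\xi)-\mathbb EF(\xi)|>s]\le2e^{-cds^2}$.*

**Lemma 4** (Li and El Gamal, 2018, proof of Theorem 1). *Suppose two parties share randomness and a distribution $\nu$, and the sender holds a distribution $\mu$. A prefix-free message of expected length $O(1+\mathrm{KL}(\mu\|\nu))$ lets the receiver output an exact sample from $\mu$.*

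In particular, a sample of $N(\Delta,s^2I)$ costs $O(1+\|\Delta\|^2/s^2)$ expected bits. The next lemma is proved in Appendix A.6.

**Lemma 5.** *Let $Q$ be a uniformly random orthogonal projection of a fixed rank at least $3d/4$, in a space of dimension at most $d$. Let $E$ be a fixed subspace of dimension at most $T$, where $d\ge CT^2$, and let $p\ge1$. The probability that $Q$ multiplies volumes in some $p$-dimensional subspace of $E$ by at most $8^{-p}$ is at most $2^{-pd/5}$.*

### A.2 The Proof of Theorem 1

Take $K=\lfloor(264000\,\varepsilon)^{-2/5}\rfloor$. For small $\varepsilon$, we have $2\le K\le m/40$ and $\delta:=\gamma/(12K)\ge11\varepsilon$. We run the protocol on the random instance of Section 4.1, with the parties acting in round-robin order. We count the output of worker $1$ as one more query and increase $T$ by one.

Put $\eta=\lambda/\sqrt{KT}$. The condition on $d$ makes $r\eta^2$ an arbitrarily large multiple of $T+\log(mKT)$. It also gives $r-2T\ge d/(10K)$.

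#### A.2.1 Stages

Let $\mathcal K_i^{(k)}$ be obtained from $\mathcal K_i$ by replacing $\mathcal S_l$ with $\mathcal S_0$ for $l>k$, and by deleting the gate constraints of links $l\ge k$. Let $\mathcal K_1^{(k)}=\mathcal K_1$.

The *staged run* starts in stage $1$, and in stage $k$ it answers queries using the sets $\mathcal K_i^{(k)}$. Stage $k<K$ ends when gate $i_k$ issues a query that hits link $k$. That query counts as issued in stage $k$, but is answered using $\mathcal K_{i_k}^{(k+1)}$. A worker that attempts more than $T$ queries is halted.

Let $A_{ik}\subset\mathbb R^r$ be the span of $U_k^\top x$ and $V_{ik}^\top x$ over the queries $x$ that worker $i$ issues before stage $k$. If that stage is never reached, we use all its queries. This space has dimension at most $2T$ and is independent of $u_k$. By Lemma 3, the event
$$
\mathcal E_1:\qquad\|P_{A_{ik}}u_k\|\le\eta\quad\text{for all }i,k
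$$
has probability at least $0.99$. On $\mathcal E_1$, no query issued before stage $k$ hits link $k$, since $\eta\le\beta$.

We claim that on $\mathcal E_1$ the staged run equals the real run. Let $x$ be a query of worker $i\ge2$ that is answered with $p=\Pi_{\mathcal K_i^{(k)}}(x)$.

For $l>k$, the other constraints defining $\mathcal K_i^{(k)}$ do not involve the row space of $B_{il}$, so the projection splits along that space. As $x$ does not hit link $l$, restoring $\mathcal S_l$ leaves $p$ unchanged.

It remains to restore the gate constraint when $i=i_l$ with $l\ge k$. This worker has no other gate constraint. Also, $x$ does not hit link $l$, by $\mathcal E_1$ and the rule for ending a stage. Therefore $\langle u_l,B_{il}p\rangle\le\beta^2\gamma$. The vector $U_{l+1}^\top p$ is a combination of $U_{l+1}^\top x$ and $B_{i,l+1}x$, so it lies in $A_{i,l+1}$. Its norm is at most $\|p\|\le\|x\|\le1/2$, because $0\in\mathcal K_i^{(k)}$. The left side of (2) at $p$ is thus at most $\beta^2\gamma+\lambda\eta/2\le2\beta^2\gamma$. Hence $p=\Pi_{\mathcal K_i}(x)$, which proves the claim.

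#### A.2.2 Many hits are necessary

By Markov's inequality, with probability at least $0.9$ the real output $w$ has $\mathrm{err}(w)\le10\varepsilon$. It is then within $\delta$ of every $\mathcal K_i$. Write $t_k=\langle U_ku_k,w\rangle$. Closeness to $\mathcal K_1$ gives $t_1\ge\tau-\delta$ and $\|V_{ik}^\top w\|\le\delta$. The normal vector of (2) has norm at most $2$, so
$$
\lambda(t_k-t_{k+1})\le\frac\gamma{4K}+3\delta=\frac{\lambda\tau}{2K}.
$$
It follows that $t_K\ge\tau/2>\eta$. On $\mathcal E_1$, this is possible only if stage $K$ has been reached.

Fix $k<K$, and condition on the shared randomness, all frames, all $u_l$, and $i_1,\dots,i_{k-1}$. Then $i_k$ is uniform among at least $m/2$ candidates. Imagine that stage $k$ never ends, and list the candidates in the order in which they first hit link $k$ during that stage. This list does not depend on $i_k$.

Call the stage *short* if $i_k$ is among the first $m/20$ entries. This has probability at most $0.1$. So with probability at least $0.8$, at most half of the $K-1$ stages are short.

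Let $p_i$ be the number of indices $k<K$ for which worker $i$ hits link $k$ during stage $k$. When all the above events hold,
$$
\sum_{i\text{ ordinary}}p_i\ \ge\ \frac{K-1}2\Big(\frac m{20}-K\Big)\ \ge\ \frac{(K-1)m}{80}.\tag{6}
$$

#### A.2.3 Each hit requires a new direction

Fix an ordinary worker $i$ and $k<K$. Write $V=V_{ik}$, $B=B_{ik}$ and $A=A_{ik}$. Condition on the shared randomness and the whole instance except $V$. Then $V$ is a uniform $r$-frame in the space $J$ orthogonal to $U$ and to all $V_{il}$ with $l\ne k$. We have $\dim J\ge3d/4$.

Let $x_1,x_2,\dots$ be the worker's queries in the staged run, up to and including its first hit on link $k$. The answer to a query $x_s$ that is not a hit depends on $V$ only through $V^\top x_s$ and $VBx_s$. These vectors, for $s<t$, therefore determine the run until $x_t$ is issued. We call them the history at time $t$. Set
$$
J_t=\mathrm{span}\{P_Jx_s,\ VBx_s:s<t\},\qquad f_t=P_Jx_t-P_{J_t}x_t .
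$$
The vectors $f_t$ are mutually orthogonal. Call $t$ *late* if $x_t$ is issued in stage $k$ or afterwards. For late $t$ with $f_t\neq0$, put $q_t=V^\top f_t/\|f_t\|$. Let $F_t$ be the span of $A$, $u_k$ and the earlier vectors $q_s$. This space is determined by the history and has dimension at most $3T+1$.

Applying to $V$ an orthogonal map of $J$ that fixes $J_t$ pointwise leaves the history unchanged. It thus preserves the conditional law of $V$. Given the history, $q_t$ is therefore distributed as $V^\top f$, where $f$ is independent of $V$ and uniform on the unit sphere of $J\cap J_t^\perp$. That space has dimension between $d/2$ and $d$. The restriction of $V^\top$ to it has squared Frobenius norm at least $r-2T$.

By Lemma 3 and a union bound over $i,k,t$, with probability at least $0.99$ we always have
$$
\mathcal E_2:\qquad\|P_{F_t}q_t\|\le\eta,\qquad\|q_t-P_{F_t}q_t\|\ge\frac1{5\sqrt K}.
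$$

Assume $\mathcal E_1\cap\mathcal E_2$, and suppose the worker hits link $k$ during stage $k$. Let $x$ be its first hit, which occurs in that stage by $\mathcal E_1$. Since $P_JB^\top Bx_s=\bar\lambda VBx_s$, we can choose
$$
y_t\in x_t+\mathrm{span}\{x_s,\ B^\top Bx_s:s<t\}\qquad\text{with}\qquad P_Jy_t=f_t .
$$
As $BB^\top=I$, we have $Bx_t\in By_t+\mathrm{span}\{Bx_s:s<t\}$. Also, $Bx_s\in A$ when $s$ is not late. By induction, $Bx\in A+By$ for some linear combination $y$ of the late $y_t$. We claim that
$$
\|P_{A^\perp}U_k^\top y\|>10\,\|P_Jy\|.\tag{7}
$$

Let $f=P_Jy$, and expand it in the orthogonal vectors $f_t$. The vectors $q_t-P_{F_t}q_t$ are orthogonal to each other, to $A$ and to $u_k$. By $\mathcal E_2$, we can write $V^\top f=q+e$, where $q$ is orthogonal to $A$ and $u_k$, and
$$
\|q\|\ge\frac{\|f\|}{5\sqrt K},\qquad\|e\|\le\eta\sqrt T\|f\|\le\lambda\|f\| .
$$
If (7) fails, then $Bx=a+\bar\lambda q+e'$ with $a\in A$ and $\|e'\|\le11\lambda\|f\|$. Put $\nu=\|a+\bar\lambda q\|$. Then $\nu\ge\|a\|$ and $\nu\ge\|f\|/(6\sqrt K)$, so $\|e'\|\le66\lambda\sqrt K\,\nu\le\beta\nu/4$. Consequently,
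$$
|\langle u_k,Bx\rangle|\le\eta\nu+\beta\nu/4\le\beta\nu/2,\qquad\|Bx\|\ge3\nu/4 .
$$
This contradicts (3) and proves (7).

#### A.2.4 Counting bits

Let $Z_i=\bar\lambda U-\lambda V_i$, with blocks $Z_{ik}$. The pair $(B_i^\top,Z_i)$ is a fixed rotation of $(U,V_i)$, so it is a uniform frame. Let $Q_i$ be the projection onto the orthogonal complement of this frame. Given $B_i$, it acts on $\ker B_i$ as a uniformly random projection of rank $d-2Kr\ge3d/4$.

Let $y$ be as in (7), and put $y'=P_{\ker B_i}y$. This projection removes the terms $B^\top Bx_s$. Thus $y'$ lies in the span of the worker's projected queries up to the hit, and $\|Q_iy'\|\le\|P_Jy\|$.

If $y''$ lies in the span of the projected queries issued before stage $k$, then $Z_{ik}^\top y''\in A$. Therefore
$$
\|y'-y''\|\ge\|P_{A^\perp}Z_{ik}^\top y\|\ge\bar\lambda\|P_{A^\perp}U_k^\top y\|-\lambda\|P_Jy\|>8\|Q_iy'\| .
$$
Apply this to each of the $p_i$ stages in which the worker has a hit. We obtain $p_i$ vectors whose Gram–Schmidt lengths exceed $8$ times the lengths of their images under $Q_i$. By Hadamard's inequality, $Q_i$ multiplies volumes in their span by at most $8^{-p_i}$.

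The oracle of an ordinary worker is determined by $B_i$ and $u_1,\dots,u_K$. Condition on these and on the shared randomness. Each bit string that the worker might read then determines its queries, and hence a fixed subspace of $\ker B_i$ of dimension at most $T$. Apply Lemma 5 to every $i$, every $p\ge1$ and every string of length at most $pd/6$. The total failure probability is at most
$$
m\sum_{p\ge1}2^{pd/6+1}\,2^{-pd/5}\le0.01 .
$$
Outside this event and on $\mathcal E_1\cap\mathcal E_2$, each ordinary worker reads at least $p_id/6$ bits.

All the events used hold together with probability at least $1/2$. By (6), the expected number of bits read is at least $(K-1)md/960$. Some fixed instance attains at least this average, and $K-1\ge c\,\varepsilon^{-2/5}$. ∎

### A.3 The Proof of Theorem 2

We first analyze an *ideal run* of Algorithm 1. In it, all decisions obey the table in Section 5.2, and each step vector is within $1/N$ of its stated value. In A.3.1 and A.3.2 we assume that there is a point $w^*\in\bigcap_i\mathcal K_i$. In A.3.3 we implement the run with stochastic oracles and finite messages.

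#### A.3.1 Accuracy

We show that a completed run has $\mathrm{dist}(\bar w,\mathcal K_i)\le6\varepsilon$ for every $i$.

When a point is recorded, every watched worker and every alarmed worker has received it without objecting. The point is within $2\varepsilon$ of their sets, so they cannot reject it. In particular, worker $i$ rejects at most one anchor $a$, and all other anchors are within $3\varepsilon$ of $\mathcal K_i$. If there is no such $a$, we are done by convexity. The same holds if $a$ belongs to phase $0$, since its weight in $\bar w$ is then at most $\varepsilon$.

Suppose that $a$ belongs to phase $s\ge1$. When $a$ was recorded, the worker was unwatched and raised no alarm, so $E_i(a)\le2\varepsilon^2$. Each of its reference points is an accepted anchor, or a convex combination of one with a point to which it did not object. So each is within $3\varepsilon$ of $\mathcal K_i$. Let $\bar a$ be the mean of the anchors of phase $s-1$. Lemma 1(2) and Jensen's inequality give
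$$
\mathrm{dist}\big((1-\theta)\bar a+\theta a,\ \mathcal K_i\big)\le4\varepsilon+\sqrt{2E_i(a)}\le6\varepsilon .
$$
Before normalization, $a$ has weight $2^s$ in $\bar w$, while $\bar a$ has weight $n2^{s-1}\ge2^s(1-\theta)/\theta$. Hence $\bar w$ is a convex combination of $(1-\theta)\bar a+\theta a$ and accepted anchors. The claim follows.

#### A.3.2 Communication

Let $\Gamma_t=\langle g_t,w_{t-1}-w^*\rangle-\|g_t\|^2$ and $\Psi=\frac1m\sum_i\psi_i$. All step vectors have norm at most $1$, so errors of size $1/N$ change $\sum_t\Gamma_t$ by at most $4$. We bound $\Gamma_t$ for the stated vectors.

**Cut steps.** Since $w^*\in\mathcal K_i$ and $\mathrm{dist}(w,\mathcal K_i)>\varepsilon$, we have $\Gamma_t\ge\varepsilon^2/2-\varepsilon^2/4=\varepsilon^2/4$.

**Refresh steps.** By Lemma 1(3), each $i\in\mathcal B$ satisfies
$$
(\Lambda_i^{\rm new}-\Lambda_i^{\rm old})(w)=\frac1n\sum_jD_{\psi_i}(x_j(w),x'_{ij})\ge E_i(w)>\varepsilon^2,
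$$
where $x'_{ij}$ are the old reference points. By Lemma 1(1), $\|g_t\|\le\varepsilon^{-3}h/m$, so $\|g_t\|^2\le\theta h/(2m)$. Since $\Lambda_i$ is affine and $\varepsilon^2/(\theta\sigma^2)=\theta$,
$$
\Gamma_t\ge\frac{\theta h}{2m}-\frac1{m\theta\sigma^2}\sum_{i\in\mathcal B}(\Lambda_i^{\rm new}-\Lambda_i^{\rm old})(w^*).
$$
For each worker, the last terms telescope within phase $s$. We always have $\Lambda_i(w^*)\le\frac1n\sum_j\psi_i(x_j(w^*))$, and the initial reference points are the anchors. So the total increase of $\Lambda_i(w^*)$ during the phase is at most
$$
\frac1n\sum_jD_{\psi_i}(x_j(w^*),a_{s-1,j})\le\frac\theta n\sum_jD_{\psi_i}(w^*,a_{s-1,j}),
$$
by convexity in the first argument. If there are $N_{\rm ref}$ refresh steps, we obtain
$$
\sum_{\rm refresh}\Gamma_t\ge\frac{\theta h}{2m}N_{\rm ref}-\frac1{n\sigma^2}\sum_{\text{anchors }a}D_\Psi(w^*,a).\tag{8}
$$

**Center steps.** By Lemma 1(1), we have $\langle\nabla\Psi(w),w-w^*\rangle\ge D_\Psi(w^*,w)-\sigma^2/2$ and $\|g_t\|^2\le1/(2nM)$. Averaging over $I$ gives
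$$
\mathbb E_I[\Gamma_t]\ge\frac{D_\Psi(w^*,w)}{nM\sigma^2}-\frac1{nM}.
$$
There are at most $(S+1)nM$ such steps. Each anchor is uniform among the $M$ points of its epoch, and $D_\Psi\ge0$ for the points of an unfinished epoch. Hence
$$
\mathbb E\sum_{\rm center}\Gamma_t\ge\frac1{n\sigma^2}\,\mathbb E\sum_{\text{anchors }a}D_\Psi(w^*,a)-(S+1).\tag{9}
$$

The anchor terms in (8) and (9) cancel. If $N_{\rm cut}$ is the number of cut steps, Lemma 2 gives
$$
\mathbb E\Big[\frac{\varepsilon^2}4N_{\rm cut}+\frac{\theta h}{2m}N_{\rm ref}+\frac14\mathcal V\Big]=O(L).\tag{10}
$$
By Lemma 4 and (4), the expected total length of the noisy increments is
$$
O\big(mN+mdL\,\theta^2\sigma^{-2}\,\mathbb E\mathcal V\big)=O(mdL^2/\theta).
$$
By Markov's inequality, with probability at least $0.8$ this length and the bracket in (10) are both within a constant factor of these bounds. The number of steps is then $O(L\varepsilon^{-7.4})<N$, so the run completes.

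At any step, if more than $m/N^2$ workers are farther than $2\varepsilon$ from $w$, the sample misses all of them with probability at most $e^{-N}$. So, except with probability $Ne^{-N}$, each anchor is rejected by at most $m/N^2$ workers, and at most $m/N$ workers are ever watched.

On these events, the numbers of full vectors sent are as follows.

- Refresh steps use $O(hN_{\rm ref})=O(mL/\theta)$ vectors for $\mathcal B$.
- The other $O(L\varepsilon^{-6.4})$ steps use $O(h)$ vectors each for $\mathcal B$ and the step vector, which is $O(m)$ in total.
- Watched and sampled workers use at most $m+N^4=O(m)$ vectors.
- Anchors use $(S+1)nm=O(mL/\theta)$ vectors.

Each full vector has norm $\mathrm{poly}(1/\varepsilon)$ and will be sent to accuracy $\mathrm{poly}(\varepsilon)$. Using a net of a ball, this takes $O(dL)$ bits. Decisions take $O(mN)$ bits. So with probability at least $3/4$, the run completes using $O(mdL^2/\theta)$ bits between the coordinator and the workers. The coordinator aborts any run that would exceed this budget.

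#### A.3.3 Implementation and results

**Local computations.** We only use levels $v$ with $v\ge\min_{\mathcal W}R_i+\varepsilon$ for all $i$. Moving toward a minimizer of $R_i$ then shows that $\mathrm{dist}(w,\mathcal K_i)\le(R_i(w)-v)_+/\varepsilon$ on $\mathcal W$. Hence $\Pi_{\mathcal K_i}(y)$ is the minimizer over $\mathcal W$ of the strongly convex function
$$
\tfrac12\|w-y\|^2+\frac{1+\|y\|}\varepsilon\,(R_i(w)-v)_+ .
$$
Averaging $O(\zeta^{-2}\log(m/\zeta))$ oracle answers estimates $R_i(w)$ and $\nabla R_i(w)$ within $\zeta$, with failure probability $\zeta/m$, in any dimension (Pinelis, 1994). The projected subgradient method thus computes projections of points of norm $\mathrm{poly}(1/\varepsilon)$ to any accuracy $\mathrm{poly}(\varepsilon)$.

Averaging over fresh Gaussians then gives $\varphi_i$ and $\nabla\varphi_i$. Iterating the contraction $b\mapsto\nabla\varphi_i(x+b)/(1+\varepsilon)$ gives $b_i(x)$ and $\nabla\psi_i(x)=(1+\varepsilon)b_i(x)$; see A.4. Each such computation uses $\mathrm{poly}(\varepsilon^{-1}\log m)$ fresh queries.

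All quantities used are Lipschitz in the transmitted points, with constants $\mathrm{poly}(1/\varepsilon)$. So accuracy $\mathrm{poly}(\varepsilon)$ in messages and computations makes all objections, rejections and step vectors valid, except with probability $\varepsilon^2$.

**Alarms.** Fix $j$, and write $x=x_j(w)$, $x'=x'_{ij}$ and $b=b_i(x')$. From $x+\sigma\xi$, the worker computes
$$
\tfrac12\mathrm{dist}(x+\sigma\xi+b,\mathcal K_i)^2-\varphi_i(x'+b)-\langle\nabla\varphi_i(x'+b),\,x+\sigma\xi-x'\rangle .
$$
It raises an alarm if the average over $j$ exceeds $1.5\varepsilon^2$. For fixed $x$ and $x'$, this statistic has mean $e_i(x,x')$. The distance is $1$-Lipschitz in $\xi$ with mean $O(1/\varepsilon)$, and the gradient has norm $O(1/\varepsilon)$. By Lemma 3, the statistic is within $\varepsilon^2/4$ of its mean except with probability $4e^{-cd\varepsilon^6}$.

The iterates depend on earlier noise, so we need a union bound. Ignore the bit budget, which only truncates the run. Channel simulation is exact, so the noise vectors are independent Gaussians, independent of the remaining randomness. Those of worker $i$ affect the run only through its at most $N$ alarm bits. Once these bits and all other randomness are fixed, every iterate and reference point is fixed. A union bound over $2^N$ bit sequences and $mNn$ statistics shows that all alarms are valid, except with probability $\varepsilon^2$, when $d\ge C\varepsilon^{-14}\log m$.

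Correcting any invalid decision or step vector turns the actual run into an ideal run. The two agree except with probability $O(\varepsilon^2)$. So when $v\ge\mathrm{OPT}$, the actual run returns $\bar w$ with $\max_iR_i(\bar w)\le v+6\varepsilon$ with probability at least $2/3$.

**Search over levels.** Each worker estimates $\min_{\mathcal W}R_i$ within $\varepsilon/2$. Let $v_0$ be the largest estimate plus $2\varepsilon$. Every level $v\ge v_0$ has the margin required above, and $v_0\le\mathrm{OPT}+3\varepsilon$. We perform a binary search over $v_0+\varepsilon\{0,\dots,\lceil1/\varepsilon\rceil\}$.

At each probed level, we run Algorithm 1 independently $O(L)$ times. Each result is rounded within $\mathcal W$ and broadcast, and each worker estimates its risk there within $\varepsilon$. The level succeeds if some result has all estimates at most $v+8\varepsilon$.

With probability at least $1-\varepsilon$, all estimates are accurate and every probed level $v\ge\mathrm{OPT}$ succeeds. The search ends at a successful level that either equals $v_0$ or lies just above a failed level. This level is at most $\mathrm{OPT}+3\varepsilon$, so its model has error at most $12\varepsilon$. All workers output that model, and the expected error is at most $13\varepsilon$.

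**Routing.** Messages travel along a breadth-first tree rooted at the coordinator. In each exchange, an edge carries the concatenated self-delimiting messages for its subtree. This multiplies the cost by at most $H$. Empty messages add $O(HmN)$ bits per run, which is negligible. There are $O(L^2)$ runs, so the total is $O(HmdL^4/\theta)$ bits. Replacing $\varepsilon$ by $\varepsilon/13$ completes the proof. ∎

### A.4 The Proof of Lemma 1

We drop the index $i$. The function $\varphi$ is convex, nonnegative and $1$-smooth, with $\nabla\varphi(y)=y-\mathbb E\,\Pi_{\mathcal K}(y+\sigma\xi)$. The objective defining $\psi$ is therefore $\varepsilon$-strongly concave in $b$. Its maximizer is the unique solution of
$$
\nabla\varphi(x+b(x))=(1+\varepsilon)\,b(x).\tag{11}
$$
Comparing (11) at two points shows that $b$ is $(1/\varepsilon)$-Lipschitz. As a maximum of convex functions, $\psi$ is convex. Danskin's theorem gives $\nabla\psi(x)=(1+\varepsilon)b(x)$.

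Write $\delta=\mathrm{dist}(x,\mathcal K)$. We have $\varphi(x+b)\le\frac12(\delta+\|b\|)^2+\frac12\sigma^2$. Smoothness and nonnegativity give $\varphi\ge\frac12\|\nabla\varphi\|^2$. Together with (11), these bounds yield
$$
\frac{\varepsilon(1+\varepsilon)}2\|b(x)\|^2\le\psi(x)\le\frac{1+\varepsilon}{2\varepsilon}\delta^2+\frac{\sigma^2}2 .
$$
Since $\sigma^2\le\varepsilon$, we get $\varepsilon\|b(x)\|\le\mathrm{dist}(x,\mathcal K)+\varepsilon$. This proves nonnegativity and part 1.

Now let $b=b(x')$. The point $\mathbb E\,\Pi_{\mathcal K}(x+b+\sigma\xi)$ lies in $\mathcal K$. Using (11) at $x'$,
$$
\mathrm{dist}(x,\mathcal K)\le\|\nabla\varphi(x+b)-b\|\le\|\nabla\varphi(x+b)-\nabla\varphi(x'+b)\|+\varepsilon\|b\| .
$$
For a convex $1$-smooth function, the first term on the right is at most $\sqrt{2e(x,x')}$. This proves part 2.

Finally, $\psi(x)\ge\varphi(x+b)-\frac{1+\varepsilon}2\|b\|^2$, and the two sides have the same value and gradient at $x=x'$. Subtracting their common tangent proves part 3. ∎

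### A.5 The Proof of Lemma 2

The optimality condition of (5) gives
$$
\langle g_t,w_t-w^*\rangle\le\tfrac12\sum_{l\le\kappa(t)}\Big(\|w_{t-2^l}-w^*\|^2-\|w_t-w^*\|^2-\|w_t-w_{t-2^l}\|^2\Big).
$$
For each $l<L$, the first two terms telescope over the multiples of $2^l$, and their sum is at most $1$. Hence $\sum_t\langle g_t,w_t-w^*\rangle\le L/2-\mathcal V/2$. It remains to add the inequalities $\langle g_t,w_{t-1}-w_t\rangle\le\|g_t\|^2+\frac14\|w_t-w_{t-1}\|^2$. ∎

### A.6 The Proof of Lemma 5

We may assume $p\le T$. Fix an orthonormal $p$-frame $F$. By symmetry, we may instead fix $Q$ and let $F$ be the orthonormal factor of a standard Gaussian matrix $X$ with $p$ columns. Then
$$
\det(X^\top QX)=\det(F^\top QF)\,\det(X^\top X),
$$
and the two factors on the right are independent. The left side is a product of $p$ independent $\chi^2$ variables, each with at least $3d/4-p$ degrees of freedom.

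Let $q=\lfloor d/8\rfloor$. We have $\mathbb E[(\chi^2_\nu)^{-q}]\le(\nu-2q)^{-q}$. Jensen's inequality gives $\mathbb E[\det(X^\top X)^{-q}]\ge d^{-pq}$. Therefore $\mathbb E[\det(F^\top QF)^{-q}]\le4^{pq}$, and Markov's inequality yields
$$
\Pr\big[\det(F^\top QF)\le16^{-p}\big]\le4^{-pq}.
$$

The orthonormal $p$-frames of $E$ have a net of size at most $(3p\,8^p)^{pT}$ that approximates every column within $8^{-p}/p$. The volume spanned by vectors of norm at most $1$ is $1$-Lipschitz in each vector. So if some frame has projected volume at most $8^{-p}$, then some frame in the net has projected volume at most $2\cdot8^{-p}\le4^{-p}$. A union bound gives probability at most $2^{-pd/4+O(p^2T)}\le2^{-pd/5}$. ∎
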